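# Safe Policy Improvement in Factored Environments: A Counterexample and a Short Proof of the Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the safety theorem of Simão and Spaan (2019) for the Factored $\Pi_b$-SPIBB algorithm. The theorem cannot be proved at full strength, because it is false as stated. In an environment with four states and two actions, with probability above $1/6$, it promises an improvement while the algorithm returns a substantially worse policy. Larger sample thresholds do not help. We then give a short, self-contained proof of a corrected theorem, using one exponential moment and one coupling. It yields the original bound, with the original thresholds and confidence, whenever a test computable from the data is passed. Finally, we show that bootstrapping some additional state-action pairs makes the algorithm safe without this test.

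## Introduction

Safe Policy Improvement (SPI) concerns an agent that must replace a running policy using only recorded experience. With high probability, the new policy should be almost as good as the old one, or better. SPI with Baseline Bootstrapping (SPIBB) approaches this goal by copying the old policy wherever data are scarce (Laroche, Trichelair, and Tachet des Combes 2019).

Simão and Spaan (2019) extended this method to factored environments, where many state-action pairs share their parameters. Their analysis has three layers: a concentration inequality for empirical distributions (Weissman et al. 2003), an error bound for products (Strehl 2007), and a reduction to semi-MDPs inherited from the flat algorithm.

The last layer has a gap. The first two control a single transition from a well-estimated pair, whereas the reduction also needs control of the poorly estimated transitions that may follow it. Proposition 1 shows that this gap cannot be closed.

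We therefore do not prove the published statement. Our main positive result, Theorem 1, supplies the term that it lacks and recovers it whenever that term is small. The proof uses none of the three layers: it runs the true and estimated environments side by side until they disagree. Theorem 2 uses the same argument to repair the algorithm.

## Background

This section fixes the notation and the assumptions on the data.

### Markov Decision Process

Let $M=\langle S,A,T,R,\gamma\rangle$ be a finite Markov Decision Process (MDP) with initial state $s_0$, discount $\gamma\in[0,1)$, and known rewards bounded in absolute value by $R_{\max}$. A policy $\pi$ plays $a$ in $s$ with probability $\pi(s,a)$. Its value functions are $V^\pi$ and $Q^\pi$, and its performance is $V(\pi,M)=V^\pi(s_0)$.

Hats denote the same objects in an estimated MDP $\hat M$. The constant $V_{\max}\le R_{\max}/(1-\gamma)$ bounds all value functions of both MDPs in absolute value.

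### Factored MDPs

A state assigns a value in $Dom(X_i)$ to each factor $X_i\in X$. A known dependency function $D$ selects the distribution from which each factor is drawn:

$$T(s'\mid s,a)=\prod_{i=1}^{|X|}P\big(s'_i\mid D(s,a,X_i)\big).\tag{1}$$

The pairs $(X_i,j)$ with $j=D(s,a,X_i)$ are the *components* of $(s,a)$. The set of all components is $\mathcal Q$.

### Reinforcement Learning in Factored MDPs

A finite batch $\mathcal D$ is recorded one transition at a time. Given the past and the current pair $(s,a)$, the next state has distribution $T(\cdot\mid s,a)$, and the decision to stop depends only on the past. Episodes of a behavior policy $\pi_b$ are the main example.

Let $n(j)$ be the number of values drawn from $P(\cdot\mid j)$ in the batch. Let $\hat P(\cdot\mid j)$ be their empirical distribution, chosen arbitrarily if $n(j)=0$. Substituting $\hat P$ in (1) defines $\hat M$. Given $\epsilon>0$ and $\delta\in(0,1)$, a state-action pair is *known* if each of its components $(X_i,j)$ satisfies

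$$n(j)\ge m_i=\frac{2|X|^2}{\epsilon^2}\log\frac{|\mathcal Q|\,2^{|Dom(X_i)|}}{\delta}.\tag{2}$$

The remaining pairs form the *bootstrapped* set $\mathfrak B$.

## Safe Policy Improvement

This section recalls the algorithm and the guarantee claimed for it.

### Optimization Criterion

A policy $\pi$ is a *$\zeta$-approximate improvement* if $V(\pi,M)\ge V(\pi_b,M)-\zeta$. The value of $\zeta$ at issue is

$$\zeta(\pi)=\frac{4\epsilon V_{\max}}{1-\gamma}-V(\pi,\hat M)+V(\pi_b,\hat M).\tag{3}$$

We call $V(\pi,\hat M)-V(\pi_b,\hat M)$ the *estimated gain*.

### SPI by Baseline Bootstrapping

For a set $C$ of state-action pairs, let $\Pi(C)$ contain the policies with $\pi(s,a)=\pi_b(s,a)$ for all $(s,a)\in C$. Factored $\Pi_b$-SPIBB returns a policy $\pi_{pol}$ that maximizes $V(\pi,\hat M)$ over $\Pi_b=\Pi(\mathfrak B)$.

**Published claim** (Simão and Spaan 2019, Theorem 1). *With probability at least $1-\delta$, the policy $\pi_{pol}$ is a $\zeta(\pi_{pol})$-approximate improvement.*

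## Factored Safe Policy Improvement

This section first introduces the quantity missing from the claim and a repaired algorithm based on it. It then proves the corrected guarantees.

### Factored SPIBB with Pruning

The constraint $\pi\in\Pi_b$ fixes the probability of a bootstrapped action once its state is reached. It does not limit how often that state is reached. To measure this, start $\hat M$ with the pair $(s,a)$, follow $\pi$ afterwards, and let $\tau\ge0$ be the first time a pair in $\mathfrak B$ is played. With $\gamma^\infty=0$, define

$$h^\pi(s,a)=\mathbb E[\gamma^\tau],\qquad h(\pi)=\sum_a\pi(s_0,a)\,h^\pi(s_0,a),\qquad \theta=\frac{\epsilon}{2(1-\gamma)}.$$

The function $h^\pi$ is computable from the data. It is the action-value function in $\hat M$ when pairs in $\mathfrak B$ pay 1 and end the episode, and all other pairs pay 0.

Algorithm 1 also bootstraps the pairs that can lead to $\mathfrak B$ too quickly. Throughout, $h$ refers to the original set $\mathfrak B$.

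> **Algorithm 1** Factored $\Pi_b$-SPIBB with pruning.
>
> **Input:** $\mathcal D,\ \epsilon,\ \delta,\ \pi_b,\ D$
>
> 1. Compute $\hat M$ and $\mathfrak B$, and set $C=\mathfrak B$.
> 2. While some $(s,a)\notin C$ has $\max_{\pi\in\Pi(C)}h^\pi(s,a)>\theta$, add to $C$ such a pair with the largest maximum.
> 3. Return a policy $\pi^+\in\Pi(C)$ that is optimal in $\hat M$ from every state.

In each state, $\Pi(C)$ allows a polytope of action distributions. Treating its vertices as actions gives a finite discounted MDP. Such an MDP has a policy that is optimal from every state and greedy for its own action values (Puterman 1994), so $\pi^+$ exists. The loop adds at most $|S||A|$ pairs, and each round solves one planning problem.

### Theoretical Analysis

First, we show that the well-sampled components are accurate. The only concentration tool is Hoeffding's lemma (Hoeffding 1963): if $Y\in[0,1]$, then $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for every real $\lambda$. Put $\eta=\epsilon/(2|X|)$.

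**Lemma 1.** *With probability at least $1-\delta$, every component $(X_i,j)$ with $n(j)\ge m_i$ satisfies*

$$\hat P(U\mid j)-P(U\mid j)\le\eta\quad\text{for all }U\subseteq Dom(X_i).\tag{4}$$

*Proof.* Fix $(X_i,j)$ and $U$, and let $p=P(U\mid j)$. Reveal the batch one factor at a time, starting with $Z=1$. Whenever a value $x$ is drawn from $P(\cdot\mid j)$, multiply $Z$ by $\exp\big(4\eta(\mathbb 1(x\in U)-p)-2\eta^2\big)$. The final product is

$$Z=\exp\Big(n(j)\big[4\eta(\hat P(U\mid j)-p)-2\eta^2\big]\Big).$$

By Hoeffding's lemma each multiplier has conditional mean at most 1. Hence $\mathbb EZ\le1$, using Fatou's lemma if the batch length is random.

If $n(j)\ge m_i$ and $U$ violates (4), then $Z>e^{2\eta^2m_i}=|\mathcal Q|2^{|Dom(X_i)|}/\delta$. By Markov's inequality this has probability at most $\delta/(|\mathcal Q|2^{|Dom(X_i)|})$. Sum over all sets $U$ and all components. $\square$

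Next, we pass directly from components to values.

**Lemma 2.** *Fix a batch for which the conclusion of Lemma 1 holds. For every policy $\pi$ and every pair $(s,a)$,*

$$|Q^\pi(s,a)-\hat Q^\pi(s,a)|\le2V_{\max}\big(\theta+h^\pi(s,a)\big).$$

*Proof.* Distributions $P$ and $\hat P$ satisfying (4) can be sampled jointly so that the samples differ with probability at most $\eta$. Indeed, give each outcome $(x,x)$ the mass $\min\{P(x),\hat P(x)\}$. The mass left over is $\hat P(U)-P(U)$ for $U=\{x:\hat P(x)>P(x)\}$.

Run $\pi$ from $(s,a)$ in both $M$ and $\hat M$, and let $\sigma$ be the first time the states differ. Before time $\sigma$, use the same actions, and at known pairs sample each factor jointly as above, independently across factors. Make all other draws independently. By (1), each run has the correct distribution.

A step from a known pair separates the runs with probability at most $|X|\eta=\epsilon/2$. With $\tau$ measured on the run in $\hat M$, this gives $\Pr(\sigma=t\le\tau)\le\epsilon/2$ for every $t\ge1$. If instead $\sigma>\tau$, then $\gamma^\sigma\le\gamma^\tau$. Therefore

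$$\mathbb E[\gamma^\sigma]\le\sum_{t\ge1}\gamma^t\,\frac\epsilon2+\mathbb E[\gamma^\tau]\le\theta+h^\pi(s,a).$$

The rewards agree before time $\sigma$. Given the history up to the states at time $\sigma$, each expected remaining return is at most $\gamma^\sigma V_{\max}$ in absolute value. The two values thus differ by at most $2V_{\max}\mathbb E[\gamma^\sigma]$. $\square$

**Theorem 1** (Corrected Safety of Factored $\Pi_b$-SPIBB). *With probability at least $1-\delta$, simultaneously for all policies $\pi$, the policy $\pi$ is a $\zeta$-approximate improvement with*

$$\zeta=\frac{2\epsilon V_{\max}}{1-\gamma}+2V_{\max}\big(h(\pi)+h(\pi_b)\big)-V(\pi,\hat M)+V(\pi_b,\hat M).\tag{5}$$

*On the same event, the published value (3) is valid for every $\pi$, including $\pi_{pol}$, that passes the test*

$$h(\pi)+h(\pi_b)\le\frac{\epsilon}{1-\gamma}.\tag{6}$$

*Proof.* Averaging Lemma 2 over the first action gives $|V(\pi,M)-V(\pi,\hat M)|\le2V_{\max}(\theta+h(\pi))$. Adding the bounds for $\pi$ and $\pi_b$ gives (5). Under (6), the value (5) is at most (3). $\square$

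In particular, the published claim holds with no further hypothesis for the algorithm that returns $\pi_{pol}$ when it passes (6), and $\pi_b$ otherwise. The test always passes when neither policy can reach $\mathfrak B$ in $\hat M$.

Lemma 2 uses known pairs only through (4). So if all components happen to satisfy (4), including the rarely sampled ones, the $h$ terms can be omitted.

The test rejects a policy as a whole, even when some of its changes are well supported. Algorithm 1 decides pair by pair.

**Theorem 2** (Safety of Factored $\Pi_b$-SPIBB with Pruning). *Let $\zeta_0=4\epsilon V_{\max}/(1-\gamma)$. With probability at least $1-\delta$,*

$$V^{\pi^+}(s)\ge V^{\pi_b}(s)-\zeta_0\quad\text{for all }s\in S.$$

*On the same event, if $\pi_b(s_0,a)=0$ for all $(s_0,a)$ in the final set $C$, then $\pi^+$ is a $\zeta(\pi^+)$-approximate improvement.*

*Proof.* Work on the event of Lemma 1, and call $a$ *free* in $s$ if $(s,a)\notin C$. Both $\pi^+$ and $\pi_b$ belong to $\Pi(C)$. By the stopping rule and Lemma 2, their values at free actions are estimated to within $4\theta V_{\max}=\zeta_0/2$. Moreover, in every state,

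$$\sum_{a\text{ free}}\pi^+(s,a)\hat Q^{\pi^+}(s,a)\ge\sum_{a\text{ free}}\pi_b(s,a)\hat Q^{\pi^+}(s,a)\ge\sum_{a\text{ free}}\pi_b(s,a)\hat Q^{\pi_b}(s,a).\tag{7}$$

The first inequality holds because $\pi^+$ is greedy within $\Pi(C)$ and agrees with $\pi_b$ on the other actions. The second holds because $\pi^+$ is optimal from every state.

Let $s$ minimize $V^{\pi^+}-V^{\pi_b}$, and write the minimum as

$$\mu=\sum_a\big[\pi^+(s,a)Q^{\pi^+}(s,a)-\pi_b(s,a)Q^{\pi_b}(s,a)\big].$$

Both policies give the free actions the same total probability $w$. By (7), these actions together contribute at least $-w\zeta_0$. By the Bellman equation, each other action contributes at least $\pi_b(s,a)\gamma\mu$. Hence $\mu\ge-w\zeta_0+(1-w)\gamma\mu$, and so

$$\mu\ge-\frac{w}{1-\gamma+\gamma w}\,\zeta_0\ge-\zeta_0.$$

Under the hypothesis of the last statement, both policies begin with a free action. Then $h(\pi^+)\le\theta$ and $h(\pi_b)\le\theta$, so (6) holds. $\square$

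## Counterexample Analysis

This section shows that the corrections are needed. The first example refutes the published claim. The second explains why Theorem 2 includes the estimated gain only under a condition.

### Setup

There are two binary factors and two actions, $f$ and $g$. Each factor depends only on the action and its own value, so $D(s,a,X_i)=(i,a,s_i)$.

- Action $f$ flips both bits.
- Action $g$ sets $X_1$ to 1. It leaves $X_2$ unchanged if $X_2=0$, and redraws it by a fair coin if $X_2=1$.

The rewards are $R(00,f)=1$ and $R(11,f)=R(11,g)=-1$, and zero elsewhere. We take $s_0=00$ and $\gamma=4/5$, so $V_{\max}\le5$.

The behavior policy plays $f$ in states $10$ and $01$, and $g$ in state $11$. In state $00$ it plays $f$ with probability $1/N$. The batch consists of $N$ independent episodes of $\pi_b$ from $s_0$, with any fixed length of at least three transitions.

### Results

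**Proposition 1.** *Let $\epsilon\le1/1000$, let $m_1,m_2>1$ be arbitrary thresholds, and let $N\ge1+\max\{m_1,m_2,3\}$. With probability greater than $1/6$, every component is observed and*

$$\zeta(\pi_{pol})<0,\qquad\text{yet}\qquad V(\pi_{pol},M)\le V(\pi_b,M)-\tfrac14.$$

*In particular, with the thresholds (2), the published claim fails for every $\delta\le1/6$.*

*Proof.* Consider the event that exactly one episode starts with $f$, and that this episode begins $00\xrightarrow{f}11\xrightarrow{g}10$. Its probability is

$$\tfrac12(1-1/N)^{N-1}>\tfrac1{2e}>\tfrac16.$$

On this event, the other $N-1$ episodes begin $00\xrightarrow{g}10\xrightarrow{f}01\xrightarrow{f}10$. Each of them samples the six components $(i,g,0)$, $(i,f,0)$ and $(i,f,1)$, for $i=1,2$. The two components $(i,g,1)$ are sampled exactly once. Thus

$$\mathfrak B=\{(10,g),(01,g),(11,g)\}.$$

With only two actions, the constraint fixes the policy outside $00$. So $\Pi_b=\{\pi_q:0\le q\le1\}$, where $\pi_q$ plays $f$ in $00$ with probability $q$, and $\pi_b=\pi_{1/N}$.

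Under these policies, $00$ is never revisited, and states $10$ and $01$ have value zero in both MDPs. State $11$ moves to $10$ with certainty in $\hat M$. In $M$ it does so with probability $1/2$ and otherwise stays. Table 1 gives the resulting values.

| | Value of state $11$ | Performance of $\pi_q$ |
|---|---|---|
| $\hat M$ | $-1$ | $q(1-\gamma)=q/5$ |
| $M$ | $-1/(1-\gamma/2)=-5/3$ | $q(1-5\gamma/3)=-q/3$ |

*Table 1: Estimated and true values.*

The algorithm returns $\pi_1$, whose true loss is $(1-1/N)/3\ge1/4$. Meanwhile, $4\epsilon V_{\max}/(1-\gamma)\le100\epsilon\le1/10$ and the estimated gain is $(1-1/N)/5\ge3/20$. Hence $\zeta(\pi_{pol})<0$. $\square$

Since $1/4>1/10$, the claim remains false if the estimated gain is deleted from (3).

The example also locates the gap. Every known pair is estimated exactly, so concentration is not at fault. The semi-MDP reduction, however, uses options that begin with a known pair and continue through bootstrapped ones. The option beginning with $(00,f)$ has estimated reward $1/5$ and true reward $-1/3$, however small $\epsilon$ is.

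**The estimated gain.** Take a flat MDP with states $s_0,u,v$, actions $0,1$, and $\gamma>0$. From $s_0$, either action pays nothing and leads to $u$ or $v$ with equal probability. These two states are absorbing, and in them action $a$ pays $a$. Let $\pi_b$ play $0$ in $s_0$ and act uniformly elsewhere. Fix any threshold greater than 1, and let the batch be one trajectory.

As its length grows, with probability tending to one, the known pairs are exactly the two in the absorbing state that was visited. Policies in $\Pi_b$ reach that state with probability 1 in $\hat M$ and $1/2$ in $M$. For each of them, the true gain is therefore half the estimated gain.

For $\pi_{pol}$ the shortfall is $\gamma/(4(1-\gamma))$, which does not depend on $\epsilon$. So (3) fails for small $\epsilon$, even though the change of policy is beneficial.

## Related Work

The semi-MDP argument is due to Laroche, Trichelair, and Tachet des Combes (2019). The closest simplification is by Engelen et al. (2026), who avoid semi-MDPs and use the simulation bound of Lobel and Parr (2024). Theorem 2 of the former paper and Theorem 3.1 of Engelen et al. both subtract the estimated gain from an error term that vanishes with $\epsilon$. Neither statement restricts the number of trajectories, so our second example applies to both. This observation concerns the statements, and we have not examined the proof of Engelen et al.

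The closest negative result is by Scholl et al. (2022). They refute an assumption behind Soft-SPIBB, using the fact that a well-sampled pair can have poorly sampled successors. They still regard $\Pi_b$-SPIBB as provably safe, and we know of no earlier counterexample to its guarantee.

The techniques behind our lemmas are established ones. Lemma 1 is the exponential martingale method of Hoeffding (1963) and Azuma (1967). Unlike a bound for a fixed sample size, it applies directly to the random counts $n(j)$. Engelen et al. (2026) also use martingale concentration, for abstracted observations.

Lemma 2 is a coupling form of the simulation lemma (Kearns and Singh 2002), whose factored versions go back to Kearns and Koller (1999) and Strehl (2007). The discounted time to reach unknown pairs appears in the analysis of Kidambi et al. (2020). Petrik, Ghavamzadeh, and Chow (2016) weight model errors by how often a policy meets them, and Thomas, Theocharous, and Ghavamzadeh (2015) accept a new policy only after a safety test.

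## Conclusions and Future Work

Copying the behavior policy on poorly estimated pairs does not ensure safety, because the new policy may steer towards those pairs. Once this effect is measured, two short lemmas give a valid guarantee with the original factored thresholds. Either a test or a pruning step then makes the algorithm safe.

Theorem 1 holds for all policies, so it also provides a bound for the relaxed Factored $\Pi_{\le b}$-SPIBB algorithm. How much improvement the test and the pruning step give up on standard benchmarks remains to be measured.
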